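# An Eckart–Young Theorem for Envelopes: Nested Paths and Model-free Dimension Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envelopes are estimated either by full Grassmannian (FG) optimization, whose solutions are not nested and have no closed form, or by sequential algorithms, which give up the FG optimum. We show that, up to absolute constants, the envelope problem behaves like an eigenvalue problem. The results concern the excess of the model-free objective function over its unconstrained minimum, and hold for every $M>0$ and $U\ge0$ of any size. First, a single nested path is within a factor 80 of the FG optimum at every dimension. Second, one Riccati equation defines a kernel matrix whose column space is the envelope. If its eigenvalues are $\rho_1\ge\dots\ge\rho_p$, the optimal excess at dimension $k$ lies between two absolute multiples of $\sum_{j>k}\log(1+\rho_j^2)$. Third, suppose that $U=\theta\theta^T$ and that $M$ and $\theta$ are estimated with standardized operator-norm error at most a known $\varepsilon\le1/4$. Thresholding the kernel eigenvalues then recovers the envelope dimension $u$ whenever the optimal excess at dimension $u-1$ is at least a constant times $\varepsilon^2$. This order is necessary for rules that rely only on the error bound. No eigenvalue gap, condition number bound or distributional assumption is needed.

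## 1 Introduction

Envelope methods gain efficiency by discarding variation that is unrelated to the parameter of interest. They were introduced for multivariate linear regression by Cook et al. (2010). Cook and Zhang (2015) reduced them to a model-free problem about two matrices $M$ and $U$, in which an objective function is minimized over subspaces of a working dimension.

Zhang and Mai (2018) gave two criteria for selecting this dimension, and proved them consistent for a fixed number of variables. One uses FG optimization at each candidate dimension. The other uses the nested path of the 1D algorithm (Cook and Zhang, 2016). They pointed to two obstacles that separate envelopes from sufficient dimension reduction. The FG solutions are not nested, and the optimized objective has no expression through the eigenvalues of a kernel matrix. In principal component analysis, the theorem of Eckart and Young (1936) supplies both properties.

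Later work has gone around these obstacles. Cook et al. (2016) and Cook and Zhang (2018) developed faster algorithms. Eck and Cook (2017) and Eck (2020) averaged over dimensions. Zhang et al. (2023) obtained a nested path by ranking the eigenvectors of $M$, which recovers the envelope when the eigenvalues are distinct, and Jacobson and Kwon (2025) used the same scores for shrinkage. Krylov subspaces give another nested path (Cook et al., 2013). Section 4 shows that the eigenvector path and the Krylov path can each miss the FG optimum by an arbitrarily large factor, already with two variables.

This paper removes both obstacles, up to absolute constants. There are three contributions.

1. Any family of fitted subspaces, one for each dimension, can be replaced by a nested family whose lack of fit is at most 80 times larger at every dimension (Theorem 1).
2. There is an explicit kernel matrix whose rank is the envelope dimension, and whose eigenvalues determine the optimal lack of fit at every dimension up to absolute constants (Theorem 2). This is the main result.
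3. Thresholding these eigenvalues gives a non-asymptotic selection rule for any number of variables. It requires a known bound on the estimation error, and its signal condition is optimal in order among rules that rely only on that bound (Theorem 3).

Apart from the factor 80 and the lower bound in Theorem 2, the constants are not evaluated, and those produced by our proofs are large.

The closest earlier work is in control theory, where the envelope is the controllable subspace of a linear system. Eigenvalues associated with Riccati equations guide model reduction in Jonckheere and Silverman (1983). Gahinet and Laub (1992) used Riccati solutions to bound the distance to the nearest uncontrollable system, which corresponds to removing one dimension. Theorem 2 treats the removal of any number of dimensions, for the log-determinant objective, with constants that do not depend on the matrices. We know of no earlier bound of this kind.

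## 2 Review of envelopes and the FG criterion

Let $M>0$ and $U\ge0$ be real symmetric $p\times p$ matrices. They may be population quantities or estimates.

**Definition 1.** A subspace $\mathcal R$ reduces $M$ if $M\mathcal R\subseteq\mathcal R$. The envelope $\mathcal E=\mathcal E_M(U)$ is the smallest reducing subspace that contains $\mathrm{span}(U)$. Its dimension is $u$.

The complement $\mathcal E^\perp$ is spanned by eigenvectors of $M$ lying in $\ker U$, and $\mathcal E$ contains no such eigenvector. For a semi-orthogonal $\Gamma\in\mathbb R^{p\times k}$, the model-free objective is
$$J(\Gamma)=\log|\Gamma^TM\Gamma|+\log|\Gamma^T(M+U)^{-1}\Gamma|,$$
with $J=0$ when $k=0$. We define the *deviance* and its minimum by
$$D(\Gamma)=J(\Gamma)-J(I_p),\qquad D_k=\min_{\Gamma^T\Gamma=I_k}D(\Gamma).\tag{2.1}$$
Then $D_k\ge0$, with equality if and only if $k\ge u$ (Zhang and Mai, 2018). In the normal response envelope model, $n$ times the sample version of $D_k$ is the likelihood ratio statistic for dimension $k$.

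Up to a term free of $k$, the FG criterion of Zhang and Mai is the sample version of
$$D_k+\gamma k,\qquad \gamma=C\log(n)/n.\tag{2.2}$$
Both terms are small at the true dimension. An approximation to FG optimization is therefore most useful for selection when its error is multiplicative in the deviance.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathrm i=\sqrt{-1}$. Matrix inequalities refer to the positive semidefinite order.

## 3 Nested paths and envelope dimension selection

### 3.1 The cost of a nested path

**Theorem 1.** *Let $M>0$ and $U\ge0$, and let $\Gamma_k\in\mathbb R^{p\times k}$, $k=0,\dots,p$, be any semi-orthogonal matrices. There is an orthogonal matrix whose first $k$ columns $N_k$ satisfy*
$$D(N_k)\le80\,D(\Gamma_k),\qquad k=0,\dots,p.$$
*In particular, one nested path has $D(N_k)\le80D_k$ for all $k$.*

For subsets of variables, a statement like this can be proved by taking unions. That approach fails for subspaces, because the sum of two nearly equal subspaces contains directions unrelated to either. Our proof merges two subspaces inside a larger space, and then removes the extra coordinates without increasing the deviance.

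### 3.2 A kernel matrix for envelopes

**Lemma 1.** *The equation*
$$(I+\mathrm iY)\,M\,(I-\mathrm iY)=M+U\tag{3.1}$$
*has a unique Hermitian solution $Y\ge0$. Its entrywise real part $R$ is positive semidefinite, and $\mathrm{span}(R)=\mathcal E$. With all matrices restricted to $\mathcal E$,*
$$R^{-1}=\frac1\pi\int_{-\infty}^{\infty}\big\{(M-\mu I)M^{-1}(M-\mu I)+U\big\}^{-1}d\mu .\tag{3.2}$$

We call $R$ the *envelope kernel*. Let $\rho_1\ge\dots\ge\rho_p$ be its eigenvalues, and put
$$d_j=\log(1+\rho_j^2).$$
Equation (3.1) is an algebraic Riccati equation, so these numbers are obtained without any optimization over subspaces.

**Theorem 2.** *There is an absolute constant $c_0\ge1$ such that, for all $p$, all $M>0$ and $U\ge0$, and all $k=0,\dots,p$,*
$$\frac12\sum_{j>k}d_j\ \le\ D_k\ \le\ c_0\sum_{j>k}d_j .\tag{3.3}$$

We make three remarks. First, the same $k$ appears throughout (3.3), so no dimension is given up. In particular, the gap $D_{u-1}$ on which selection depends has the order of the single number $d_u$.

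Second, $c_0$ does not depend on the spectrum of $M$, or on the rank or size of $U$.

Third, the proof constructs a subspace that attains the upper bound. It uses matrix factorizations, one-dimensional integrals and searches, and a random draw that succeeds with probability at least $1/8$. Applying Theorem 1 to these subspaces gives a nested path with
$$D(N_k)\le80c_0\sum_{j>k}d_j,\qquad k=0,\dots,p,\tag{3.4}$$
without Grassmannian optimization. We do not analyze the numerical error of this construction.

### 3.3 Dimension selection based on the kernel

Let $U=\theta\theta^T$ and $\widehat U=\widehat\theta\widehat\theta^T$, where $\theta,\widehat\theta\in\mathbb R^{p\times q}$. We call $(\widehat M,\widehat\theta)$ an *$\varepsilon$-accurate* estimate of $(M,\theta)$ if
$$\|M^{-1/2}(\widehat M-M)M^{-1/2}\|\le\varepsilon,\qquad\|M^{-1/2}(\widehat\theta-\theta)\|\le\varepsilon .$$
Hats denote quantities computed from $(\widehat M,\widehat U)$.

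**Theorem 3.** *There are absolute constants $c_1,c_2$ such that the following hold for all $p,q$ and $0<\varepsilon\le1/4$.*

*(a) Every $\varepsilon$-accurate estimate satisfies $\widehat R\le c_1(R+\varepsilon I)$ and $R\le c_1(\widehat R+\varepsilon I)$.*

*(b) For such an estimate, $\widehat u=\#\{j:\widehat\rho_j>c_1\varepsilon\}$ is at most $u$. It equals $u$ if $u=0$ or $D_{u-1}\ge c_2\varepsilon^2$.*

*(c) If $u\ge1$ and $D_{u-1}\le\log(1+\varepsilon^2)$, then $(M,\theta)$ is itself an $\varepsilon$-accurate estimate of a pair with smaller envelope dimension. Hence no rule is correct on all $\varepsilon$-accurate estimates of both pairs.*

For example, let $\theta$ and $M$ be the mean and covariance of a vector whose standardized version has a bounded sub-Gaussian norm. For $p+t$ at most a small multiple of $n$, the sample moments are $\varepsilon$-accurate with $\varepsilon$ of order $\{(p+t)/n\}^{1/2}$, with probability at least $1-e^{-t}$ (Vershynin, 2018). Selection then succeeds once $nD_{u-1}$ exceeds a multiple of $p+t$, whatever the value of $u$.

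Part (c) concerns rules that rely only on an error bound. A rule that exploits the sampling distribution may detect smaller gaps.

### 3.4 Role of the penalty

**Corollary 1.** *Let $N_k$ be a nested path satisfying (3.4). For every $\gamma>0$, with $k_\gamma=\#\{j:d_j>\gamma\}$,*
$$\frac12\sum_{j}\min(d_j,\gamma)\le\min_k(D_k+\gamma k)\le D(N_{k_\gamma})+\gamma k_\gamma\le80c_0\sum_{j}\min(d_j,\gamma).$$

Thus thresholding the $d_j$ at the penalty minimizes (2.2) up to an absolute factor, and one path serves every value of $C$.

Zhang and Mai caution against substituting other estimators into the FG criterion. For the present path the substitution is valid.

**Corollary 2.** *Let $p$ and $q$ be fixed, and let $\widehat M$ and $\widehat\theta$ be $\sqrt n$-consistent. Let $\widehat N_k$ satisfy the sample version of (3.4). For every $C>0$, the minimizer of $\widehat J(\widehat N_k)+Ck\log(n)/n$ equals $u$ with probability tending to one.*

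## 4 Illustrations

**Commuting matrices.** If $MU=UM$, then $Y=R=(M^{-1}U)^{1/2}$. The joint eigenvectors with the $k$ largest $\rho_j$ have deviance $\sum_{j>k}d_j$. By (A6) below, no subspace does better. So $D_k=\sum_{j>k}d_j$ exactly.

**Two variables.** Let $M=\mathrm{diag}(1,m)$ with $m>1$, and let $\theta=(1,1)^T$. The two eigenvectors of $M$ have deviances $\log(1+1/m)$ and $\log2$. The first Krylov subspace, $\mathrm{span}(\theta)$, has deviance $\log\{(1+m)^2/(4m)\}$. As $m\downarrow1$, every ordering of the eigenvectors misses $D_1$ by an unbounded factor. As $m\to\infty$, the Krylov path does.

## Appendix

## A Some useful preparation

We write $\lesssim$ for an inequality, scalar or matrix, that holds up to an absolute constant. The $j$-th *smallest* eigenvalue of $B$ is $\lambda_j(B)$, and $[B,X]=BX-XB$. For a subspace $\mathcal S$, the orthogonal projection is $P_{\mathcal S}$, and $B_{\mathcal S}$ is the compression of $B$ in an orthonormal basis of $\mathcal S$. Empty determinants equal one.

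Put $A=M+U$ and $K=M^{-1}$, and define
$$\Delta(\mathcal S)=\log|A_{\mathcal S}|+\log|K_{\mathcal S}|.$$
The identity $|B_{\mathcal S^\perp}|=|B|\,|(B^{-1})_{\mathcal S}|$ gives $D(\Gamma)=\Delta(\mathrm{span}(\Gamma)^\perp)$. We therefore work with the discarded subspace.

Call a pair $(A,K)$ *admissible* if $A\ge K^{-1}>0$. Compressions and direct sums of admissible pairs are admissible, and $\Delta\ge0$. By Fischer's inequality, $\Delta$ is subadditive over orthogonal sums.

The first lemma expresses $\Delta^{1/2}$ as a length on the orthogonal group. Choose real matrices $a,b$ with
$$a^Ta=A,\qquad b^Tb=K,\qquad b^Ta=I.$$
One choice is $a^T=(M^{1/2},U^{1/2})$ and $b^T=(M^{-1/2},0)$.

**Lemma 2.** *There is a function $\ell\ge0$ on the orthogonal matrices such that:*

*(i) $\ell(O_1O_2)\le\ell(O_1)+\ell(O_2)$;*

*(ii) $\ell(I-2P_{\mathcal S})^2=\Delta(\mathcal S)$;*

*(iii) $\ell(e^\Lambda)^2\le\|a\Lambda b^T-b\Lambda a^T\|_F^2/8$ for every antisymmetric $\Lambda$.*

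*Proof.* Sra (2016) proved that
$$\delta(X,X')=\big\{\log|(X+X')/2|-\tfrac12\log|XX'|\big\}^{1/2}$$
is a metric on positive definite matrices. It is invariant under congruence. Since $b^Ta=I$, the map $g(O)=I+a(O-I)b^T$ is a group homomorphism. Hence $\ell(O)=\delta(I,g(O)g(O)^T)$ satisfies (i).

For (ii), the matrix $Q=aP_{\mathcal S}b^T$ is idempotent. In a suitable orthonormal basis it equals $\left(\begin{smallmatrix}I&B\\0&0\end{smallmatrix}\right)$. The nonzero eigenvalues of $QQ^T$ are those of $A_{\mathcal S}K_{\mathcal S}$, so $|I+BB^T|=e^{\Delta(\mathcal S)}$. Now $g=I-2Q$ satisfies $g^2=I$. Therefore $|gg^T|=1$ and
$$|(I+gg^T)/2|=\big|\det\{(g+g^T)/2\}\big|=|I+BB^T|.$$

For (iii), let $\Xi=a\Lambda b^T-b\Lambda a^T$. At $O=e^{s\Lambda}$ we have $gg^T=I+s\Xi+O(s^2)$, so $\ell(e^{s\Lambda})^2=s^2\|\Xi\|_F^2/8+O(s^3)$. By (i), $\ell(e^\Lambda)\le m\,\ell(e^{\Lambda/m})$. Let $m\to\infty$. ∎

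The next lemma removes auxiliary coordinates. It uses the exterior algebra description of determinantal measures (Lyons, 2003). Enlarging a system and then measuring the added part is a standard device in quantum information; compare the variance decompositions of Tóth and Petz (2013).

**Lemma 3.** *Let $\Omega>0$ be an $s\times s$ diagonal matrix, and let $\widetilde\Delta$ refer to the pair $(A\oplus\Omega,K\oplus\Omega^{-1})$. For every subspace $\widetilde{\mathcal S}\subseteq\mathbb R^p\oplus\mathbb R^s$ there is a random subspace $\mathcal S\subseteq\mathbb R^p$ such that:*

*(i) $\mathrm E\,\Delta(\mathcal S)\le\widetilde\Delta(\widetilde{\mathcal S})$;*

*(ii) $\mathcal S$ contains every $x$ with $(x,0)\in\widetilde{\mathcal S}$;*

*(iii) $\dim\mathcal S$ is distributed as a sum of independent Bernoulli variables, whose means are the eigenvalues of the upper left $p\times p$ block $X$ of $P_{\widetilde{\mathcal S}}$.*

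*Proof.* Let $\psi$ be the exterior product of an orthonormal basis of $\widetilde{\mathcal S}$. Expand it as
$$\psi=\sum_{T\subseteq\{1,\dots,s\}}\psi_T\wedge f_T,$$
where $f_T$ is the exterior product of the auxiliary coordinate vectors indexed by $T$, and $\psi_T$ belongs to the exterior algebra of $\mathbb R^p$.

Up to sign, $\psi_T$ is obtained by contracting $\psi$ with those coordinate vectors and then projecting onto $\mathbb R^p$. Both operations preserve decomposability. So a nonzero $\psi_T$ represents the subspace
$$\mathcal S_T=\{x:(x,y)\in\widetilde{\mathcal S}\text{ for some }y\text{ that vanishes on }T\}.$$
Draw $T$ with probability $\|\psi_T\|^2$, and put $\mathcal S=\mathcal S_T$. This gives (ii).

The determinant of a compression is the quadratic form of the corresponding exterior power. Hence, for every symmetric $B$ and diagonal $\Omega'$,
$$|(B\oplus\Omega')_{\widetilde{\mathcal S}}|=\mathrm E\Big(|B_{\mathcal S}|\prod_{i\in T}\Omega'_{ii}\Big).$$
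Apply Jensen's inequality to the logarithm of this identity, for $(A,\Omega)$ and for $(K,\Omega^{-1})$, and add. The terms in $\Omega$ cancel, which gives (i). Taking $B=tI$ and $\Omega'=I$ gives $\mathrm E\,t^{\dim\mathcal S}=|I+(t-1)X|$, which is (iii). ∎

An outcome with $\Delta(\mathcal S)\le\widetilde\Delta(\widetilde{\mathcal S})$ can be found deterministically. Remove one auxiliary coordinate at a time, and keep the better of the at most two outcomes.

**Lemma 4.** *Partition matrices according to $\mathcal S\oplus\mathcal S^\perp$, and write $B_{2\cdot1}=B_{22}-B_{21}B_{11}^{-1}B_{12}$. The pair $(A_{22},K_{2\cdot1})$ on $\mathcal S^\perp$ is admissible. If $\Delta^\circ$ refers to this pair, then:*

*(i) $\Delta(\mathcal S\oplus\mathcal T)\le\Delta(\mathcal S)+\Delta^\circ(\mathcal T)$ for every $\mathcal T\subseteq\mathcal S^\perp$;*

*(ii) $\log|A_{22}|-\log|A_{2\cdot1}|\le\Delta(\mathcal S)$;*

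*(iii) any $\mathcal S'\supseteq\mathcal S$ is joined to $\mathcal S$ by a chain with one subspace of each intermediate dimension, all having $\Delta\le\Delta(\mathcal S)+\Delta(\mathcal S')$.*

*Proof.* Admissibility follows from $K_{2\cdot1}=M_{22}^{-1}$. Part (i) follows from the Schur determinant formula and $A_{2\cdot1}\le A_{22}$. The left side of (ii) equals $\log|A_{11}|+\log|(A^{-1})_{11}|$, and $A^{-1}\le K$.

For (iii), compress the pair to $\mathcal S'$, so that we may assume $\mathcal S'=\mathbb R^p$. Add eigenvectors of $M_{22}$ to $\mathcal S$ one at a time. If they span $\mathcal T$, then
$$\Delta^\circ(\mathcal T)=\log(|A_{\mathcal T}|/|M_{\mathcal T}|)\le\log(|A|/|M|)=\Delta(\mathcal S').$$
The inequality holds by interlacing, because the eigenvalues of $M^{-1}A$ are at least one. Now use (i). ∎

## B Proof for Theorem 1

We first show that for any subspaces $\mathcal S_1,\mathcal S_2$ there is $\mathcal S\supseteq\mathcal S_1$ with
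$$\dim\mathcal S\ge\dim\mathcal S_2,\qquad\Delta(\mathcal S)\le\Delta(\mathcal S_1)+\big\{\Delta(\mathcal S_2)^{1/2}+2\Delta(\mathcal S_1)^{1/2}\big\}^2.\tag{A1}$$

Work in $\mathbb R^p\oplus\mathbb R^p$ with the pair $(A\oplus A,K\oplus K)$. Let $\mathcal D=\{(x,-x):x\in\mathcal S_1\}$ and $O=I-2P_{\mathcal D}$. By Lemma 2(ii), $\ell(O)^2=\Delta(\mathcal S_1)$. Also
$$O(x,0)=(x-P_{\mathcal S_1}x,\ P_{\mathcal S_1}x).$$
So $O(\mathcal S_2\oplus0)$ is orthogonal to $\mathcal S_1\oplus0$. Let $\widetilde{\mathcal S}$ be their sum.

The reflection associated with $O(\mathcal S_2\oplus0)$ is $O(I-2P_{\mathcal S_2\oplus0})O$. Lemma 2 and subadditivity therefore bound the deviance of $\widetilde{\mathcal S}$ by the right side of (A1). Replacing the second copy of $A$ by $M$ can only lower it.

Now apply Lemma 3 with $\Omega=M$, written in its eigenbasis. Some outcome $\mathcal S$ satisfies the bound. It contains both $\mathcal S_1$ and $\mathcal S_2\cap\mathcal S_1^\perp$, whose dimensions add to at least $\dim\mathcal S_2$. This proves (A1).

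The rest is the doubling argument of incremental approximation (Lin et al., 2010). Put
$$\mathcal V_r=\mathrm{span}(\Gamma_{p-r})^\perp,\qquad r_i=\max\{r:\Delta(\mathcal V_r)\le16^i\}.$$
Start from an integer $i_0$ for which $16^{i_0}$ is below every positive $\Delta(\mathcal V_r)$. Then $\mathcal T_{i_0}=\mathcal V_{r_{i_0}}$ has deviance zero. Obtain $\mathcal T_i$ by applying (A1) to $\mathcal T_{i-1}$ and $\mathcal V_{r_i}$. Since
$$4.6/16+(1+\sqrt{4.6}/2)^2<4.6,$$
induction gives $\Delta(\mathcal T_i)\le4.6\cdot16^i$ and $\dim\mathcal T_i\ge r_i$. Eventually $\mathcal T_i=\mathbb R^p$.

Fill in the missing dimensions by Lemma 4(iii). The members contained in $\mathcal T_{i_0}$ have deviance zero. If $\dim\mathcal T_{i-1}<r\le\dim\mathcal T_i$, then $r>r_{i-1}$, so $\Delta(\mathcal V_r)>16^{i-1}$. The member of dimension $r$ has deviance at most $4.6\cdot17\cdot16^{i-1}<80\Delta(\mathcal V_r)$. Taking orthogonal complements completes the proof. ∎

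## C Proof for Lemma 1, and further properties of the kernel

We need a slightly more general equation. Let $H$, $B>0$ and $V\ge0$ be real symmetric, with no eigenvector of $H$ in $\ker V$. Then
$$YBY+\mathrm i[Y,H]=V$$
is the continuous-time algebraic Riccati equation of a controllable and observable system with state matrix $-\mathrm iH$. It has a unique Hermitian solution $Y\ge0$. This solution is positive definite, and all eigenvalues of $F=-\mathrm iH-BY$ have negative real part (Lancaster and Rodman, 1995). We claim that
$$(\operatorname{Re}Y)^{-1}=\frac1\pi\int_{-\infty}^\infty\{(H-\mu I)B^{-1}(H-\mu I)+V\}^{-1}d\mu.\tag{A2}$$
This is a form of the classical formula for the gap between the extreme Riccati solutions (Willems, 1971).

The matrix in braces equals $(F+\mathrm i\mu I)^*B^{-1}(F+\mathrm i\mu I)$. By Plancherel's theorem, the right side of (A2) is $2X$, where $X=\int_0^\infty e^{tF}Be^{tF^*}dt$. This $X$ is the unique solution of $FX+XF^*+B=0$.

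Complex conjugation shows that $-\overline Y$ also solves the Riccati equation. Subtracting the two equations gives $F^*Z+ZF+ZBZ=0$ for $Z=Y+\overline Y$. Hence $X=Z^{-1}$, which proves (A2).

Equation (3.1) is the case $H=B=M$ and $V=U$. If $v\in\ker U$ is an eigenvector of $M$, every Hermitian solution has $v^*YMYv=0$, so $Yv=0$. Thus $Y$ vanishes on $\mathcal E^\perp$. On $\mathcal E$ the preceding argument applies. This proves Lemma 1. ∎

For later use, put $L=\log M$ and
$$h_\nu=e^{-\nu}A+e^\nu K-2I=4\sinh^2\{(L-\nu I)/2\}+e^{-\nu}U,\qquad\nu\in\mathbb R.$$
In particular $h_\nu\ge(L-\nu I)^2$. The matrix in braces in (3.2) is $A-2\mu I+\mu^2K$. It equals $\mu h_{\log\mu}$ for $\mu>0$, and it increases when such a $\mu$ is replaced by $-\mu$. So on $\mathcal E$,
$$\frac\pi2R^{-1}\le\int h_\nu^{-1}\,d\nu\le\pi R^{-1}.\tag{A3}$$

Let $G=A\#K$ be the matrix geometric mean, the positive definite solution of $GMG=A$. It is the largest symmetric $X$ with $\left(\begin{smallmatrix}A&X\\X&K\end{smallmatrix}\right)\ge0$ (Bhatia, 2007, Chapter 4). Hence the mean is monotone in each argument, and $G\ge I$. With $B=G^{1/2}MG^{1/2}$,
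$$A=G^{1/2}BG^{1/2},\qquad K=G^{1/2}B^{-1}G^{1/2}.\tag{A4}$$
Thus $h_\nu+2I=2G^{1/2}\cosh(\log B-\nu I)G^{1/2}$, which gives
$$2(G-I)\le h_\nu,\qquad G^{-1}=\frac2\pi\int(h_\nu+2I)^{-1}d\nu.\tag{A5}$$

**Lemma 5.** *For $0<t\le2$, let $R_t=\{\pi^{-1}\int(h_\nu+t^2I)^{-1}d\nu\}^{-1}$. Then $R\le R_t\lesssim R+tI$. In particular $G\lesssim R+I$.*

*Proof.* All these matrices are reduced by $\mathcal E$. On $\mathcal E^\perp$ we have $R=0$, and the scalar integral $\int\{4\sinh^2(\nu/2)+t^2\}^{-1}d\nu$ is at least a constant times $1/t$. So assume $\mathcal E=\mathbb R^p$. The lower bound follows from (A3).

For a positive definite family $N_\nu$ with integrable inverse, completing the square gives
$$x^T\Big(\int N_\nu^{-1}d\nu\Big)^{-1}x=\min\Big\{\int w_\nu^TN_\nu w_\nu\,d\nu:\int w_\nu\,d\nu=x\Big\}.$$
Let $w$ be the minimizer for $N_\nu=h_\nu$. Its value $\beta$ is at most $x^TRx$ by (A3). Let $\widetilde w$ be the convolution of $w$ with the triangular probability density on $[-t,t]$. It still integrates to $x$.

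Use coordinates in which $L=\mathrm{diag}(\nu_i)$. Put $\beta_i=\int(\nu-\nu_i)^2w_{\nu,i}^2\,d\nu$, so that $\sum_i\beta_i\le\beta$. The function
$$\varphi_i(\xi)=\int e^{-\mathrm i\xi(\nu-\nu_i)}w_{\nu,i}\,d\nu$$
has $\varphi_i(0)=x_i$ and $\int|\varphi_i'|^2=2\pi\beta_i$. Hence $|\varphi_i(\xi)|^2\le2x_i^2+4\pi|\xi|\beta_i$. The Fourier transform of the triangular density is bounded by $\min\{1,4/(t\xi)^2\}$. Plancherel's theorem now gives
$$t^2\int\|\widetilde w_\nu\|^2d\nu\lesssim t\|x\|^2+\beta.$$

It remains to bound $\int\widetilde w_\nu^Th_\nu\widetilde w_\nu\,d\nu$. A shift of at most $t$ changes the weight $e^{-\nu}$ by a bounded factor. The same holds for $4\sinh^2\{(\nu-\nu_i)/2\}$ where $|\nu-\nu_i|\ge2t$. By Jensen's inequality, these parts contribute $\lesssim\beta$. Where $|\nu-\nu_i|<2t$, the latter weight is $\lesssim t^2$, and the last display applies.

Using $\widetilde w$ in the minimum for $N_\nu=h_\nu+t^2I$ proves the upper bound. Finally, $G=R_{\sqrt2}/2$ by (A5). ∎

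## D Proof for Theorem 2

### D.1 The lower bound

By (3.1), the matrix $\left(\begin{smallmatrix}A&I+\mathrm iY\\I-\mathrm iY&K\end{smallmatrix}\right)$ has zero Schur complement, so it is positive semidefinite. Compressing its blocks to $\mathcal S$ gives $|A_{\mathcal S}||K_{\mathcal S}|\ge|\det(I+\mathrm iY_{\mathcal S})|^2$. That is,
$$\Delta(\mathcal S)\ge\log|I+Y_{\mathcal S}^2|.\tag{A6}$$

Since $\mathcal S$ is real, $R_{\mathcal S}=(Y_{\mathcal S}+\overline{Y_{\mathcal S}})/2$, so $R_{\mathcal S}^2\le Y_{\mathcal S}^2+\overline{Y_{\mathcal S}}^{\,2}$. For $X,X'\ge0$ we have $|I+X+X'|\le|I+X||I+X'|$. Hence $\log|I+R_{\mathcal S}^2|\le2\Delta(\mathcal S)$. Interlacing gives $\lambda_j(R_{\mathcal S})\ge\lambda_j(R)$. Taking $\dim\mathcal S=p-k$ proves the lower bound.

### D.2 Small eigenvalues

**Lemma 6.** *Suppose that $\mathcal E=\mathbb R^p$. Let $1\le r\le p$ and $\tau=\sum_{j\le r}\lambda_j(R)^2$. There is a subspace $\mathcal S$ with $\Delta(\mathcal S)\lesssim\tau$ and $r-\dim\mathcal S\lesssim\tau$.*

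*Proof.* We build an average of projections that has small cost for a quadratic objective, and then round it to a subspace.

*Step 1: a quadratic objective.* Let $V=I-G^{-1}\ge0$. If an eigenvector $v$ of $M$ had $Gv=v$, then $Av=GMGv=Mv$, so $Uv=0$. Thus no eigenvector of $L$ lies in $\ker V$. Let $W>0$ solve
$$W^2+\mathrm i[W,L]=V.$$
By (A5), $V\le G-I\le h_\nu/2$, so $(L-\nu I)^2+V\le3h_\nu/2$. Comparing (A2) with (A3) gives
$$W\le2\operatorname{Re}W\le6R.$$
Put $w_j=\lambda_j(W)$ and $\tau_0=\sum_{j\le r}w_j^2\le36\tau$.

*Step 2: a flow of projections.* Let $\mathcal L\subseteq\mathbb C^p$ be spanned by eigenvectors of $W$ for $w_1,\dots,w_r$. Put $F=-\mathrm iL-W$ and $T=1/(4w_r)$. For $0\le t\le T$, let $\Pi_t$ be the orthogonal projection onto $e^{tF}\mathcal L$.

We have $F^*W+WF=-(V+W^2)$ and $F+F^*=-2W$. So along $x_t=e^{tF}x$, with $x\in\mathcal L$, the quantity $x_t^*Wx_t$ does not increase, and
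$$\|x_t\|^2\ge(1-2tw_r)\|x\|^2\ge\|x\|^2/2.$$
By the min–max principle, the $j$-th smallest eigenvalue of $W$ compressed to $e^{tF}\mathcal L$ is at most $2w_j$. Hence $\|\Pi_tW\Pi_t\|_F^2\le4\tau_0$.

With $B_t=(I-\Pi_t)W\Pi_t$, differentiation gives
$$\dot\Pi_t=-\mathrm i[L,\Pi_t]-B_t-B_t^*.\tag{A7}$$
Together with the equation for $W$, this yields
$$\frac d{dt}\operatorname{tr}(W\Pi_t)=\|\Pi_tW\Pi_t\|_F^2-\operatorname{tr}(V\Pi_t)-\|B_t\|_F^2.$$
Now $\Pi_0$ minimizes $\operatorname{tr}(W\Pi)$ over projections of rank $r$. So the left side has a nonnegative integral, and
$$\int_0^T\{\operatorname{tr}(V\Pi_t)+\|B_t\|_F^2\}\,dt\le4\tau_0T.\tag{A8}$$

It follows that $\int_0^T\operatorname{tr}(W^2\Pi_t)\,dt\le8\tau_0T$. Also $W^2\ge w_r^2(I-\Pi_0)$ and $\|\Pi_t-\Pi_0\|_F^2=2\operatorname{tr}\{\Pi_t(I-\Pi_0)\}$. Therefore
$$\int_0^T\|\Pi_t-\Pi_0\|_F^2\,dt\le256\tau_0T^3.\tag{A9}$$

*Step 3: averaging.* Let $\chi(t)=(2/T)^{1/2}\sin(\pi t/T)$ and
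$$X=\operatorname{Re}\int_0^T\chi(t)^2\Pi_t\,dt.$$
Then $0\le X\le I$ and $\operatorname{tr}X=r$. By (A8), $\operatorname{tr}(VX)\le8\tau_0$. We show that $\|[L,X^{1/2}]\|_F^2\lesssim\tau$.

Let $\Lambda$ be real antisymmetric, and put $\Phi=\mathrm i\Lambda$. The matrices $\Phi^2=\Lambda^T\Lambda$ and $\mathrm i[\Phi,L]$ are real symmetric. Define $\beta\ge0$ by
$$\beta^2=\operatorname{tr}(X\Lambda^T\Lambda)=\int\chi^2\|\Phi\Pi_t\|_F^2\,dt.$$
By (A7) and integration by parts,
$$\operatorname{tr}(X\,\mathrm i[\Phi,L])=2\int\chi\dot\chi\operatorname{tr}(\Phi\Pi_t)\,dt-2\int\chi^2\operatorname{Re}\operatorname{tr}(\Phi B_t)\,dt.$$
Since $B_t=B_t\Pi_t$, we have $|\operatorname{tr}(\Phi B_t)|\le\|\Phi\Pi_t\|_F\|B_t\|_F$. By (A8), the second term has modulus $\lesssim\beta\sqrt\tau$.

Since $\int\chi\dot\chi=0$ and $\int\chi^2=1$, the first term equals
$$2\iint\chi(t)\dot\chi(t)\chi(s)^2\operatorname{tr}\{\Phi(\Pi_t-\Pi_s)\}\,ds\,dt.$$
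The identity $\Pi_t-\Pi_s=\Pi_t(\Pi_t-\Pi_s)+(\Pi_t-\Pi_s)\Pi_s$ bounds the modulus of this trace by
$$\|\Pi_t-\Pi_s\|_F\,(\|\Phi\Pi_t\|_F+\|\Phi\Pi_s\|_F).$$
By the Cauchy–Schwarz inequality, the first term has modulus at most
$$4\beta\Big\{\iint\dot\chi(t)^2\chi(s)^2\|\Pi_t-\Pi_s\|_F^2\,ds\,dt\Big\}^{1/2}\lesssim\beta\sqrt\tau,$$
where we used (A9) and $\dot\chi(t)^2\chi(s)^2\le4\pi^2/T^4$. Thus $|\operatorname{tr}(\Lambda[L,X])|\lesssim\beta\sqrt\tau$.

Work in an eigenbasis of $X$, with eigenvalues $x_i$. Choose $\Lambda_{ij}=L_{ij}(x_i-x_j)/(x_i+x_j)$, reading $0/0$ as zero. Then
$$|\operatorname{tr}(\Lambda[L,X])|=\sum_{i,j}L_{ij}^2\frac{(x_i-x_j)^2}{x_i+x_j}=2\beta^2,$$
so this sum is $\lesssim\tau$. It dominates $\sum_{i,j}L_{ij}^2(\sqrt{x_i}-\sqrt{x_j})^2=\|[L,X^{1/2}]\|_F^2$, as required.

From now on use coordinates in which $L=\mathrm{diag}(\nu_i)$. The columns $s_i$ of $X^{1/2}$ satisfy
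$$\sum_is_i^T\{(L-\nu_iI)^2+V\}s_i=\|[L,X^{1/2}]\|_F^2+\operatorname{tr}(VX)\lesssim\tau.\tag{A10}$$

*Step 4: return to the original objective.* We claim that for every $\nu\in\mathbb R$ and $s\in\mathbb R^p$ there is $z\in\mathbb R^p$ with
$$\|z-s\|^2+z^Th_\nu z\lesssim\alpha,\qquad\alpha=s^T\{(L-\nu I)^2+V\}s.\tag{A11}$$
Let $C_\eta=2\cosh(L-\eta I)$. By (A5),
$$V=\frac2\pi\int\{C_\eta^{-1}-(C_\eta+e^{-\eta}U)^{-1}\}\,d\eta.$$
The integrand is positive semidefinite. So for some $\eta\in[\nu,\nu+1]$ its quadratic form at $s$ is at most $\pi\alpha/2$.

Put $\kappa=2\cosh(\nu-\eta)\le4$, and let
$$x=\kappa C_\eta^{-1}s,\qquad z=\kappa(C_\eta+e^{-\eta}U)^{-1}s.$$
Expansion gives
$$(x-z)^TC_\eta(x-z)+e^{-\eta}z^TUz=\kappa^2s^T\{C_\eta^{-1}-(C_\eta+e^{-\eta}U)^{-1}\}s\lesssim\alpha.$$
Here $C_\eta\ge2I$, and $4\sinh^2\{(L-\nu I)/2\}\le C_\nu\le eC_\eta$.

Moreover $x=f(L)s$ with $f(y)=\cosh(\nu-\eta)/\cosh(y-\eta)$. For all real $y$,
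$$\{f(y)-1\}^2+4\sinh^2\{(y-\nu)/2\}f(y)^2\lesssim(y-\nu)^2,$$
because $f(\nu)=1$, $f$ has a bounded derivative, and $f(y)\lesssim e^{-|y-\nu|}$. Combining these bounds proves (A11).

Apply (A11) to each pair $(\nu_i,s_i)$. By (A10), we obtain a matrix $Z=(z_1,\dots,z_p)$ with
$$\|Z-X^{1/2}\|_F^2+\sum_iz_i^Th_{\nu_i}z_i\lesssim\tau.\tag{A12}$$

*Step 5: rounding.* Use the pair $(A\oplus M,K\oplus K)$, with factors $a\oplus M^{1/2}$ and $b\oplus M^{-1/2}$ in Lemma 2. Put
$$\Lambda=\begin{pmatrix}0&Z\\-Z^T&0\end{pmatrix},\qquad\widetilde{\mathcal S}=e^{\pi\Lambda/2}(0\oplus\mathbb R^p).$$
The reflection associated with $\widetilde{\mathcal S}$ is $e^{\pi\Lambda}\{I\oplus(-I)\}$. Its second factor has length zero, because $0\oplus\mathbb R^p$ has deviance zero. By Lemma 2 and (A12),
$$\widetilde\Delta(\widetilde{\mathcal S})\le\frac{\pi^2}4\|aZM^{-1/2}-bZM^{1/2}\|_F^2=\frac{\pi^2}4\sum_iz_i^Th_{\nu_i}z_i\lesssim\tau.$$

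Lemma 3 gives a random $\mathcal S$ with $\mathrm E\,\Delta(\mathcal S)\lesssim\tau$. Its dimension is a sum of independent Bernoulli variables with means $g(\sigma_i)$. Here the $\sigma_i$ are the singular values of $Z$, and $g(\sigma)=\sin^2(\pi\sigma/2)$.

On $[0,1]$ we have $g'(s)^2\lesssim s^2(1-s)\lesssim g(s)-s^2$. Since $g''$ is bounded, Taylor's formula gives
$$s^2-g(\sigma)\lesssim(\sigma-s)^2\qquad(0\le s\le1,\ \sigma\ge0).$$
Take for $s$ the singular values of $X^{1/2}$, whose squares add to $r$. By Mirsky's inequality, their squared distances from the correspondingly ordered $\sigma_i$ add to at most $\|Z-X^{1/2}\|_F^2$. So $\mathrm E\dim\mathcal S\ge r-c\tau$ for an absolute constant $c$.

Let $m=\lfloor r-c\tau+1/4\rfloor$. If $c\tau\le1/4$, then $m=r$. Otherwise $r-m<c\tau+3/4\le4c\tau$.

For a sum of independent Bernoulli variables, an integer mean is also a median (Jogdeo and Samuels, 1968). If $m\ge1$, we can make the mean equal to $m$ by lowering the success probabilities, or by adding one Bernoulli variable with mean at most $1/4$. Hence $\Pr(\dim\mathcal S\ge m)\ge1/4$, and this is trivial for $m\le0$. By Markov's inequality, with probability at least $1/8$ we have both $\dim\mathcal S\ge m$ and $\Delta(\mathcal S)\le8\,\mathrm E\,\Delta(\mathcal S)$. ∎

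### D.3 Large eigenvalues

The next bound spends a constant on each dimension, but depends only logarithmically on the eigenvalues.

**Lemma 7.** *For every admissible pair and $1\le m\le p$, there is an $m$-dimensional subspace $\mathcal T$ with $\Delta(\mathcal T)\lesssim m+\sum_{j\le m}\log\lambda_j(G)$.*

*Proof.* Let $B$ be as in (A4), and put $\Psi=G^{-1}\le I$. The inequality $M\le A$ reads $\Psi B\Psi\le B$. So $\|B^z\Psi B^{-z}\|\le1$ on the lines $\operatorname{Re}z=\pm1/2$. By the three-lines theorem the bound also holds between them. Cauchy's estimate at $z=0$ gives $\|[\log B,\Psi]\|\le2$.

Call the spectral subspaces of $\log B$ for the intervals $[i,i+1)$, $i\in\mathbb Z$, *cells*. Start from $\Psi_0=\Psi$. For $j=0,\dots,m-1$, let $x_j$ maximize $x^T\Psi_jx$ over unit vectors lying in a single cell. Denote the maximum by $\delta_j$, and put
$$\Psi_{j+1}=\Psi_j-\Psi_jx_jx_j^T\Psi_j/\delta_j.$$
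This is a pivoted Cholesky factorization. Each $\Psi_j$ is positive semidefinite of rank $p-j$, and it annihilates the earlier pivots. Hence $\Gamma=(x_0,\dots,x_{m-1})$ is semi-orthogonal, and $|\Gamma^T\Psi\Gamma|=\prod_j\delta_j$.

Let $\mathcal T=\mathrm{span}(G^{-1/2}\Gamma)$. By (A4) and Hadamard's inequality,
$$\Delta(\mathcal T)=\log\frac{|\Gamma^TB\Gamma|\,|\Gamma^TB^{-1}\Gamma|}{|\Gamma^T\Psi\Gamma|^2}\le m-2\sum_j\log\delta_j.\tag{A13}$$

To bound $\delta_j$, put $s=\lceil(m-j)/2\rceil$ and $\zeta=1/\lambda_{j+s}(G)\le1$. The matrix $\Psi-\Psi_j$ has rank $j$ and lies between $0$ and $I$. By Weyl's inequality, there is a projection $\Pi$ of rank $s$ with $\zeta\Pi\le\Psi_j$.

We localize with a smooth partition of unity. Let $\kappa=4\pi/\zeta$. Let $\chi(y)=(2/\kappa)^{1/2}\sin(\pi y/\kappa)$ on $[0,\kappa]$, and let $\chi$ vanish elsewhere. Define
$$\mathcal A(X)=\int\chi(\log B-\nu I)\,X\,\chi(\log B-\nu I)\,d\nu.$$
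This map preserves order, fixes $I$, and is self-adjoint for the trace inner product. It has two further properties.

First, by Plancherel's theorem $\mathcal A(X)=\mathrm E(B^{\mathrm it}XB^{-\mathrm it})$, where $t$ is a real random variable with $\mathrm Et^2=\int\dot\chi^2=\pi^2/\kappa^2$. The commutator bound therefore gives $\|\mathcal A(\Psi)-\Psi\|\le2\pi/\kappa=\zeta/2$.

Second, each window meets at most $\kappa+2$ cells. A vector $x$ supported in these cells has $x^T\Psi_jx\le(\kappa+2)\delta_j\|x\|^2$. Hence $\mathcal A(\Psi_j)\le(\kappa+2)\delta_jI$.

It follows that
$$\begin{aligned}s\zeta\le\operatorname{tr}(\Pi\Psi)&\le s\zeta/2+\operatorname{tr}\{\Pi\,\mathcal A(\Psi_j)\}+\operatorname{tr}\{\mathcal A(\Pi)(\Psi-\Psi_j)\}\\&\le s\zeta/2+(\kappa+2)\delta_j(s+j/\zeta).\end{aligned}$$
Since $j+s\le m$, this gives
$$\delta_j^{-1}\lesssim\frac m{m-j}\,\lambda_{j+s}(G)^3.$$
As $j$ varies, the index $j+s=\lceil(m+j)/2\rceil$ takes each value at most twice. Also $\sum_j\log\{m/(m-j)\}\le m$. Substitution into (A13) completes the proof. ∎

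### D.4 The upper bound

If $k\ge u$, all terms in (3.3) vanish. Otherwise we may restrict to $\mathcal E$, since adding $\mathcal E^\perp$ to a subspace of $\mathcal E$ leaves $\Delta$ unchanged. So assume $\mathcal E=\mathbb R^p$, and put
$$r=p-k,\qquad\Theta=\sum_{j\le r}\log\{1+\lambda_j(R)^2\}=\sum_{j>k}d_j.$$

Let $r_0$ be the number of $j\le r$ with $\lambda_j(R)\le1$. Then $\sum_{j\le r_0}\lambda_j(R)^2\lesssim\Theta$ and $r-r_0\lesssim\Theta$. Apply Lemma 6 at $r_0$, or take $\mathcal S=\{0\}$ if $r_0=0$. This gives a subspace $\mathcal S$, of dimension $s$ say, with
$$\Delta(\mathcal S)\lesssim\Theta,\qquad m:=r-s\lesssim\Theta.$$
If $m\le0$, Lemma 4(iii), applied between $\{0\}$ and $\mathcal S$, gives the required subspace.

Suppose that $m>0$. In the notation of Lemma 4, let
$$G'=A_{2\cdot1}\#K_{2\cdot1},\qquad G^\circ=A_{22}\#K_{2\cdot1}.$$
Since $0\oplus A_{2\cdot1}\le A$ and $0\oplus K_{2\cdot1}\le K$, the maximality of $G$ gives $0\oplus G'\le G$. Hence $\lambda_j(G')\le\lambda_{j+s}(G)$.

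Next, $G^\circ\ge G'$, so $\lambda_j(G^\circ)\ge\lambda_j(G')$ for every $j$. By Lemma 4(ii), $\log|G^\circ|-\log|G'|\le\Delta(\mathcal S)/2$. Therefore
$$\sum_{j\le m}\log\lambda_j(G^\circ)\le\sum_{j=s+1}^r\log\lambda_j(G)+\frac{\Delta(\mathcal S)}2\lesssim m+\Theta\lesssim\Theta,$$
where we used $G\lesssim R+I$ from Lemma 5.

Lemma 7 now gives an $m$-dimensional $\mathcal T\subseteq\mathcal S^\perp$ with $\Delta^\circ(\mathcal T)\lesssim\Theta$. By Lemma 4(i), the $r$-dimensional subspace $\mathcal S\oplus\mathcal T$ has deviance $\lesssim\Theta$. ∎

## E Proof for Theorem 3

(a) Allow $\varepsilon\le1/2$ for the moment, so that $\widehat M^{-1}\le2M^{-1}$. For $\mu=e^\nu$,
$$\mu\,x^T\widehat h_\nu x=\|\widehat M^{-1/2}(\widehat M-\mu I)x\|^2+\|\widehat\theta^Tx\|^2\le4\mu\,x^Th_\nu x+6\varepsilon^2x^TMx.$$
Since $M/\mu\le h_\nu+2I$, we get $\widehat h_\nu+\varepsilon^2I\lesssim h_\nu+\varepsilon^2I$. By Lemma 5,
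$$\widehat R\le\widehat R_\varepsilon\lesssim R_\varepsilon\lesssim R+\varepsilon I.$$
When $\varepsilon\le1/4$, the pair $(M,\theta)$ is a $2\varepsilon$-accurate estimate of $(\widehat M,\widehat\theta)$. This gives the second inequality.

(b) Part (a) gives $\widehat\rho_j\le c_1\varepsilon$ for $j>u$, and $\widehat\rho_u\ge\rho_u/c_1-\varepsilon$. By Theorem 2, $\rho_u^2\ge d_u\ge D_{u-1}/c_0$. So any $c_2>c_0c_1^2(c_1+1)^2$ works.

(c) Let $\mathcal S$ have dimension $p-u+1$ and satisfy $\Delta(\mathcal S)=D_{u-1}$. Partition matrices according to $\mathcal S\oplus\mathcal S^\perp$, and put
$$M^\dagger=M_{11}\oplus M_{22},\qquad\theta^\dagger=(I-P_{\mathcal S})\theta.$$
This pair has envelope dimension at most $u-1$. With $B=M_{11}^{-1/2}M_{12}M_{22}^{-1/2}$,
$$D_{u-1}=-\log|I-BB^T|+\log|I+M_{11}^{-1/2}U_{11}M_{11}^{-1/2}|.$$
Both terms are nonnegative, so each is at most $\log(1+\varepsilon^2)$. Hence $\|B\|\le\varepsilon$ and $\|M_{11}^{-1/2}U_{11}M_{11}^{-1/2}\|\le\varepsilon^2$. These are the two conditions for $(M,\theta)$ to be an $\varepsilon$-accurate estimate of $(M^\dagger,\theta^\dagger)$. It is also an exact estimate of itself, and the two pairs require different answers. ∎

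## F Proof for Corollaries 1 and 2

The minimum of $\sum_{j>k}d_j+\gamma k$ over $k$ is $\sum_j\min(d_j,\gamma)$, and it is attained at $k_\gamma$. Corollary 1 follows from (3.3) and (3.4).

For Corollary 2, the estimates are $\varepsilon$-accurate with $\varepsilon=O_p(n^{-1/2})$. By Theorem 3(a), $\widehat d_j=O_p(n^{-1})$ for $j>u$. If $u\ge1$, then $\widehat d_u$ also exceeds a positive constant with probability tending to one.

Thus $\widehat D(\widehat N_u)=O_p(n^{-1})$ by (3.4). For $k<u$ we have $\widehat D(\widehat N_k)\ge\widehat d_u/2$, which dominates the penalty. For $k>u$ the deviance is nonnegative, and the additional penalty $C(k-u)\log(n)/n$ dominates $\widehat D(\widehat N_u)$. ∎
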